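# What Observation Bias Is Worth in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study matrix completion when unobserved row and column factors drive both the outcomes and the pattern of revealed entries. Jedra, Mann, Park and Shah asked how far such bias can be exploited. We answer this for all outcome models and all bounded losses at once. Up to factors $1\pm o(1)$ in size, a biased sample is equivalent to a randomized experiment with known propensities, together with an independent copy of the mask that carries no outcomes. The equivalence holds in total variation and in polynomial time. It allows an unknown analytic observation mechanism that identifies the latent factors, and it needs only polylogarithmically many observations per row. Both directions come from one algorithm, Mask Exchange, which deletes a vanishing fraction of a biased mask and of a randomized mask so that the two trade distributions. In particular, guarantees for uniform sampling transfer to data with latent confounding. We also show that this reduction is impossible for mechanisms that are only Lipschitz.

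## 1 Introduction

In matrix completion one sees some entries of an $n\times n$ array $\mathbf Y$ and wants to draw conclusions about the others. The revealed positions form a binary mask $\mathbf A=(a_{ij})$. The probability $p_{ij}$ that an entry is revealed is its propensity.

**The MCAR framework.** The most complete theory assumes that entries are missing completely at random (MCAR), so that all propensities are equal. It includes exact recovery [CR09] and entrywise confidence intervals [CFMY19].

**The MNAR framework.** Users usually choose what to rate, and the tastes behind that choice also affect the rating. Entries are then missing not at random (MNAR), and the confounders are unobserved.

**The question of interest.** Jedra, Mann, Park and Shah [JMPS23] pointed out that such a mask is itself evidence about the confounders, and asked to what extent this can improve prediction. They treat propensities $n^{-\beta}(1+u_i^\top v_j)/2$ with $\beta<1/4$ and factorized Lipschitz outcomes, and obtain entrywise error $n^{-(2-\beta)/(2d)}$ up to logarithms. An error bound for one outcome class does not isolate what the bias contributes or what it costs. We therefore ask:

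> *To which unconfounded experiment is a biased sample equivalent?*

### 1.1 Prior work on the MNAR framework

**Correcting for the mask.** Ma and Chen [MC19] estimate propensities from the mask and reweight. Abadie et al. [AADS24] obtain doubly robust inference using latent structure in both outcomes and propensities. Synthetic nearest neighbors [ADSS23] and two-sided nearest neighbors [SPD24] tolerate general masks, for low-rank and Hölder outcomes respectively. The deconfounder [WB19] adjusts for latent factors that are assumed recoverable from the assignments. Here the factors cannot be recovered exactly, and the outcomes need have no structure.

**Exploiting the mask.** Besides [JMPS23], the closest work is that of Chen, Niu, Xu and Zhu [CNXZ26], who jointly fit linked low-rank models to the outcomes and the mask. All these papers analyze particular estimators. To our knowledge, none compares the biased and randomized experiments as a whole.

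**Reductions between experiments.** We compare experiments in the sense of Le Cam [LC64]. Removing selection bias by rejection is standard when the propensities are known [Z04]. We borrow rejection kernels and the splitting and whitening of Gaussian observations from work on average-case reductions [BBH18, BB20, LBP24]. Rejection sampling from unbiased estimates comes from Bernoulli factories and exact simulation [NP05, BR05]. Our removal of Gaussian measurement error follows Stefanski [S89].

### 1.2 Contributions

(a) *An exchange theorem.* Take a biased mask and a randomized mask with similar but known propensities. After a vanishing fraction of each is deleted, the first is distributed as a randomized mask and the second as an independent biased mask (Theorem 1). The algorithm knows neither the latent factors nor the mechanism.

(b) *The value of observation bias.* A biased sample can be converted into a randomized sample plus an outcome-free copy of the mask, and back (Corollary 1). Bias therefore helps in a problem exactly as much as that side information does.

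(c) *Consequences.* With about $k$ observations per row, the side information is worth Gaussian measurements of the latent factors with variance $1/k$, up to logarithms and a change of coordinates (Proposition 5). The mean of an arbitrary bounded array can be estimated as precisely as by inverse weighting with the true propensities (Corollary 2).

(d) *A limit.* No such reduction exists over Lipschitz mechanisms (Proposition 6).

The main difficulty is precision. A row determines its latent factor only to accuracy $k^{-1/2}$. Thinning with estimated propensities therefore perturbs the law of each row by a constant amount, whereas we need a vanishing error over all rows together.

### 1.3 Notation

$\mathcal S$ is the unit sphere in $\mathbb R^d$, with $d\ge2$. $\mathrm{Ber}(\mathbf P)$ is the law of a matrix with independent $\mathrm{Ber}(p_{ij})$ entries. The norm $\|\cdot\|$ is the Euclidean or operator norm. Distances between laws are in total variation, except for $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. Recall that $H^2$ is convex and subadditive over products, and that $H$ bounds total variation.

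A quantity is *negligible* if it is $n^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Running times refer to real arithmetic with exact draws from standard distributions.

## 2 Model Description

### 2.1 The MNAR model

**Latent factors and observations.** Users and items have independent latent factors $u_1,\dots,u_n$ and $v_1,\dots,v_n$ in $\mathcal S$. Given these, $\mathbf A\sim\mathrm{Ber}(\mathbf P)$, where
$$p_{ij}=\rho g_{ij},\qquad g_{ij}=g(u_i,v_j),$$
and $g:\mathcal S^2\to[0,1]$ is unknown. Put $k=n\rho$ and $N=n^2\rho$. For a constant $\kappa\in(0,1)$ we assume the following.

- **(A1)** Each latent factor has density at least $\kappa$ with respect to the uniform probability on $\mathcal S$.
- **(A2)** $g$ extends holomorphically to the $\kappa$-neighborhood of $\mathcal S\times\mathcal S$ in $\mathbb C^{2d}$, where it is bounded by $1/\kappa$.
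- **(A3)** $\sup_v|g(u,v)-g(u',v)|\ge\kappa\|u-u'\|$ for all $u,u'$, and likewise with the two arguments exchanged.

**Outcomes.** The complete array $\mathbf Y$ is conditionally independent of $\mathbf A$ given the latent factors. It is otherwise arbitrary. We observe $y_{ij}$ when $a_{ij}=1$.

The algorithm is given $d$, $\kappa$ and the scale $\rho$. Constants $c,C>0$ depend only on $(d,\kappa)$.

### 2.2 Why these assumptions?

This is the generic confounded model proposed in [JMPS23, §2.2], with an analytic mechanism. Assumption (A3) says that users with different factors choose differently. The class contains $g(u,v)=w(u^\top Mv)$ for every invertible $M$ and every analytic link $w$ with positive derivative. It thus covers logistic, probit and Gaussian-kernel selection. It also covers the linear mechanism of [JMPS23], for which our results apply whenever $0<\beta<1$.

## 3 Mask Exchange

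Fix $\varepsilon\in(0,1/2)$, which may depend on $n$, and put
$$\ell=\lceil\varepsilon^{-1}\log n\rceil,\qquad \eta=1/\ell,\qquad h=\ell^{-b},\qquad m=\lceil n/\ell\rceil .$$
With $K=4db$, we assume
$$\ell^{K}/n\le\rho\le\ell^{-K}.\tag{1}$$
In particular $\rho\le h^2$ and $k\ge h^{-4d}$.

We write $\tilde O(x)$ for a quantity of size at most $\ell^Cx$, where $C$ **does not depend on $b$**. The constant $b$ is chosen after all these exponents, so each $\tilde O(h)$ below may be taken smaller than $\ell^{-10}$. Finally, $n$ is taken large.

Split the users into fixed groups $\mathcal U_0,\dots,\mathcal U_3$ of size $m$ and a remainder $\mathcal U_\star$, which has size at least $(1-\varepsilon)n$. Split the items likewise into $\mathcal V_0,\dots,\mathcal V_3,\mathcal V_\star$. We call $\mathcal U_\star\times\mathcal V_\star$ the *target*.

Every construction for users has a transposed version for items, marked by a prime. Different steps read disjoint blocks of $\mathbf A$, and no step reads $\mathbf Y$. If a step cannot be carried out, the algorithm returns empty masks.

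### 3.1 Embedding, Clustering

*Embedding.* Let $r$ and $C_0$ be large constants. For $s=1,2$, take the top $r$ right singular vectors of $\mathbf A_{\mathcal U_0,\mathcal V_s}$. Multiply them by $\sqrt m/C_0$ and clip their entries to $[-1,1]$. This assigns a vector $\psi_j\in[-1,1]^r$ to each $j\in\mathcal V_s$. Define the unobserved maps
$$F_s(u)=\frac1m\sum_{j\in\mathcal V_s}\psi_j\,g(u,v_j).$$

*Clustering.* For $i\in\mathcal U_2\cup\mathcal U_3\cup\mathcal U_\star$, compute $\check x_i=(m\rho)^{-1}\sum_{j\in\mathcal V_1}\psi_ja_{ij}$. Within each group, choose a maximal $\zeta$-separated set of these points as centers, and assign every user to the nearest center. Use $\zeta=\ell^{-5}$ in $\mathcal U_2$ and $\mathcal U_3$, and $\zeta=h$ in $\mathcal U_\star$.

*Fitting.* Let $\mathcal T$ be the set of real trigonometric polynomials
$$q(w)=\sum_{\xi\in\mathbb Z^{2r},\ \|\xi\|\le\ell^3}c_\xi e^{\mathrm i\xi\cdot w},\qquad\sum_\xi|c_\xi|\le\ell .$$
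Write $\xi=(\xi_1,\xi_2)$. Given numbers $M_I(\xi_1)$ and $M'_J(\xi_2)$ for the clusters of a user group and an item group, a *fit* solves, to accuracy $n^{-2}$, the convex program
$$\min_{q\in\mathcal T}\ \max_{I,J}\ \Big|\sum_\xi c_\xi M_I(\xi_1)M'_J(\xi_2)-\frac1{\rho|I||J|}\sum_{I\times J}a_{ij}\Big|.\tag{2}$$
Let $q_1$ be the fit on $\mathcal U_2\times\mathcal V_2$, with $M_I(\xi_1)$ the average of $e^{\mathrm i\xi_1\cdot\check x_i}$ over $I$. Put $\hat g_{ij}=q_1(\check x_i,\check x'_j)$.

### 3.2 Gaussian Features, Design

*Features.* For $i\in\mathcal U_3\cup\mathcal U_\star$ put
$$x_i=F_2(u_i),\qquad \hat x_i=\frac1m\sum_{j\in\mathcal V_2}\psi_j\hat g_{ij}.$$
Let $\phi_i\in\mathbb R^D$ list the monomials of degree at most $\ell$ in $(x_i-\hat x_i)/\delta$. Here $D=\tilde O(1)$, and the scale $\delta$ is specified in Proposition 2.

Give each $j\in\mathcal V_2$ an independent uniform label $t(j)\in\{1,\dots,T\}$, where $T=D\ell^4$, and compute
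$$S_{it}=\frac T{m\delta}\sum_{j:\,t(j)=t}\psi_j\Big(\frac{a_{ij}}\rho-\hat g_{ij}\Big).$$
The rejection sampler of Appendix B turns these into a vector $\tilde\phi_i$ whose law is nearly $\mathcal N(\phi_i,\sigma^2\mathbf I)$.

Split $\tilde\phi_i$ into three copies by Lemma 5. Reserve two copies for §3.3. Let $X_i$ be $\hat x_i$ plus $\delta$ times the degree-one coordinates of the third. Its law is nearly $\mathcal N(x_i,\tau^2\mathbf I)$, where $\tau^2=3\sigma^2\delta^2$.

*Design.* Let $q$ be the fit on $\mathcal U_3\times\mathcal V_3$, with $M_I(\xi_1)$ the average of $\exp(\mathrm i\xi_1\cdot X_i+\tau^2\|\xi_1\|^2/2)$ over $I$.

For a pair of target clusters $I,J$, let $\bar x,\bar x'$ be the values of $\hat x,\hat x'$ at their centers, and put $\bar q=q(\bar x,\bar x')$. Let $\Omega$ be the union of the blocks $I\times J$ with $\bar q\ge\eta$. On such a block set
$$\bar\mu=(1-\eta)\rho\bar q,\qquad\hat p_{ij}=1-e^{-\bar\mu}.$$

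### 3.3 Exchange

The algorithm now receives a second mask $\mathbf B\sim\mathrm{Ber}(\hat{\mathbf P})$ on $\Omega$, drawn with fresh randomness. On each block of $\Omega$ define
$$\mu(x,x')=(1-\eta)\rho\,q(x,\bar x')\,q(\bar x,x')/\bar q .$$

**(i) Pass to Poisson arrays.** Where $a_{ij}=1$, draw $Z_{ij}$ from $\nu(\cdot\,;x_i,x'_j)$, where
$$\nu(z;\cdot)=\frac{e^{-\mu}\mu^z}{z!\,\rho q}\quad(1\le z\le\ell),\qquad\nu(0;\cdot)=1-\sum_{z=1}^\ell\nu(z;\cdot).$$
Where $b_{ij}=1$, draw $Z'_{ij}$ from $\mathrm{Poi}(\bar\mu)$ conditioned to be positive. All other entries are zero.

**(ii) Swap counts.** Regard $Z_{ij}$ and $Z'_{ij}$ as numbers of points at $(i,j)$. A *swap along a partition* of the block acts as follows on each part. If the arrays have $L$ and $L'$ points there, draw $\tilde L\sim\mathrm{Bin}(L,1-\eta)$ and $\tilde L'\sim\mathrm{Bin}(L',1-\eta)$. Keep $\min(\tilde L',L)$ uniformly chosen points of $Z$ and $\min(\tilde L,L')$ uniformly chosen points of $Z'$.

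Swap along the rows, then along the columns, then along the partition with a single part.

**(iii) Return to masks.** Put each position still occupied by $Z$ into $\mathbf A^-$ with probability $(1-\varepsilon)\hat p_{ij}/(1-e^{-(1-\eta)^3\bar\mu})$. Put each position still occupied by $Z'$ into $\mathbf B^-$ with probability $\pi(x_i,x'_j)$, where
$$\pi=\frac{(1-\varepsilon)\rho q}{1-e^{-(1-\eta)^3\mu}} .$$

The draws from $\nu$ and $\pi$ involve the unobserved points $x_i,x'_j$. They are made by the sampler of Proposition 3, each from one reserved copy of the features.

## 4 Exchange Guarantee

The proof of Theorem 1 rests on four propositions, proved in Appendices A–D.

### 4.1 Embedding, Clustering

Call $F:\mathcal S\to[-1,1]^r$ an *embedding* if $\|F(u)-F(u')\|\ge c\|u-u'\|$ for all $u,u'$, and $F$ extends holomorphically, with bound $C$, to the $\kappa$-neighborhood of $\mathcal S$.

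**Proposition 1.** *W.o.p., $F_1,F_2,F'_1,F'_2$ are embeddings. Every cluster at scale $\zeta$ has latent diameter at most $C\zeta$ and at least $c\zeta^{d-1}m$ members. Moreover, $\hat g_{ij}=g_{ij}+\tilde O(k^{-1/2})$ wherever $\hat g_{ij}$ is defined.*

### 4.2 Gaussian Features

Let $\mathcal F$ consist of the latent factors, the labels, and the entries read in §3.1.

**Proposition 2.** *There are $\delta=\tilde O(k^{-1/2})$ and $\sigma=\tilde O(1)$ with the following properties.*

1. *W.o.p., all $\phi_i,\phi'_j$ lie in $[-1,1]^D$.*
2. *Replacing the $\tilde\phi_i,\tilde\phi'_j$ by independent draws from $\mathcal N(\phi_i,\sigma^2\mathbf I)$ and $\mathcal N(\phi'_j,\sigma^2\mathbf I)$ changes their joint law with $\mathcal F$ by at most $2/\ell$.*
3. *After this replacement, w.o.p. the function $\Delta(u,v)=q(F_2(u),F'_2(v))-g(u,v)$ has supremum norm and Lipschitz constant $\tilde O(N^{-1/2})$.*

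### 4.3 Sampling at Unobserved Positions

The features carry less information than the target does. They nevertheless suffice to make a random decision at every observed entry, provided the decisions depend weakly on the positions.

**Proposition 3.** *Fix positions with $\phi_i,\phi'_j\in[-1,1]^D$, and a bipartite graph $\mathcal E$ on the target with degrees at most $2k$. For $(i,j)\in\mathcal E$, let $\nu_{ij}(z;w)$ be at most $\ell+1$ functions, indexed by $z$, that are holomorphic in $w$ on the polydisc of radius $h$ about $(\hat x_i,\hat x'_j)$. Suppose that their Taylor coefficients at the center are known and that they form a positive probability vector at real $w$.*

*Let $\hat\nu_{ij}$ be that vector at the center. Assume that on the polydisc*
$$\Big|\frac{\nu_{ij}(z;w)}{\hat\nu_{ij}(z)}-1\Big|\le\omega_{ij}(z)=\tilde O(h),\qquad\sum_z\hat\nu_{ij}(z)\,\omega_{ij}(z)^2=\tilde O(h^4).\tag{3}$$
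*Then one copy of the exact Gaussian features suffices to draw, in polynomial time and with negligible error, independent samples from $\nu_{ij}(\cdot\,;x_i,x'_j)$ for all $(i,j)\in\mathcal E$.*

### 4.4 Swapping Counts

For rank-one Poisson arrays the row and column counts are sufficient statistics. Two such arrays can therefore trade laws without any parameter being estimated.

**Proposition 4.** *Let $Z,Z'$ be independent Poisson arrays on $I\times J$ with rank-one mean matrices $\boldsymbol\Lambda,\boldsymbol\Lambda'$. Suppose all the means lie within a factor $1\pm\eta^2$ of $\bar\mu$, and $\bar\mu\min(|I|,|J|)\ge\ell^5$. Up to negligible error, after the three swaps $Z$ and $Z'$ are independent Poisson arrays with means $(1-\eta)^3\boldsymbol\Lambda'$ and $(1-\eta)^3\boldsymbol\Lambda$, respectively.*

### 4.5 Main guarantee

**Theorem 1.** *There are $K$ and $n_0$, depending only on $(d,\kappa)$, such that the following holds under (A1)–(A3), condition (1) and $n\ge n_0$. Mask Exchange runs in polynomial time and returns $\mathbf A^-\le\mathbf A$ and $\mathbf B^-\le\mathbf B$. Moreover:*

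**(a)** *With probability at least $1-\varepsilon$, the maps $F_2,F'_2$ are embeddings, $\Omega$ contains every target pair with $g_{ij}\ge\varepsilon$, and $(1-\varepsilon)p_{ij}\le\hat p_{ij}\le p_{ij}$ on $\Omega$.*

**(b)** *Let $\Xi$ consist of the latent factors, $\mathbf Y$, $F_2$, $F'_2$, $\Omega$ and $\hat{\mathbf P}$. The joint law of $\Xi$ and the outputs is within $\varepsilon$ of the law under which $\Xi$ is unchanged and, given $\Xi$, the following are all independent:*
$$a^-_{ij}\sim\mathrm{Ber}\big((1-\varepsilon)\hat p_{ij}\big),\qquad b^-_{ij}\sim\mathrm{Ber}\big((1-\varepsilon)p_{ij}\big),\qquad(i,j)\in\Omega,$$
$$X_i\sim\mathcal N\big(F_2(u_i),\tau^2\mathbf I\big),\qquad X'_j\sim\mathcal N\big(F'_2(v_j),\tau^2\mathbf I\big),\qquad i\in\mathcal U_\star,\ j\in\mathcal V_\star .$$
*Here $\tau^2\le\ell^K/k$.*

**Proof of Theorem 1.** Make the replacement of Proposition 2. Condition on $\mathcal F$, $\mathbf Y$ and the data used to fit $q$, and assume the events of Propositions 1 and 2. The target entries of $\mathbf A$, the mask $\mathbf B$ and the three copies of the target features are then independent, with their nominal laws.

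*Step 1 (Local expansion).* On a target block, all points $(x_i,x'_j)$ and all polydiscs of Proposition 3 lie within $Ch$ of $(\bar x,\bar x')$. In that complex ball, $q$ and its first two derivatives are $\tilde O(1)$. Hence $\bar q=g_{ij}+\tilde O(h)$.

Since $\varepsilon\ge\eta\log n$, every pair with $g_{ij}\ge\varepsilon$ lies in $\Omega$. On $\Omega$ we have $\hat p_{ij}/p_{ij}=1-\eta+\tilde O(h)$. This gives the conclusions of (a).

The function $q(x,\bar x')q(\bar x,x')-\bar q\,q(x,x')$ vanishes at $(\bar x,\bar x')$, and so does its gradient. Since $\bar q\ge\eta$ on a block of $\Omega$, throughout the ball we have
$$q=\bar q\,(1+\tilde O(h)),\qquad\mu=(1-\eta)\rho q\,(1+\tilde O(h^2)),\qquad|\mu|\le2\rho\le2h^2.\tag{4}$$

*Step 2 (The samplers apply).* By (4),
$$\nu(1;\cdot)=1-\eta+\tilde O(h^2),\qquad\nu(0;\cdot)=\eta+\tilde O(h^2).$$
For $2\le z\le\ell$, the function $\nu(z;\cdot)=\nu(1;\cdot)\mu^{z-1}/z!$ varies by a factor $1+\tilde O(h)$. These values of $z$ have total mass $O(h^2)$. So (3) holds.

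Similarly, $\pi=(1-\varepsilon)(1-\eta)^{-4}+\tilde O(h^2)$, and the leading constant lies in $[1/2,1-2\eta]$. So (3) also holds for $(\pi,1-\pi)$.

W.o.p., $\mathbf A$ and $\mathbf B$ have degrees at most $2k$. Each call of the sampler uses a copy of the features that is independent of its graph and of all earlier draws. By Proposition 3, we may treat both calls as exact.

*Step 3 (The array $Z$ is nearly rank-one Poisson).* Write $q_{ij}$ and $\mu_{ij}$ for the values at $(x_i,x'_j)$. Then $g_{ij}/q_{ij}=1-\Delta(u_i,v_j)/q_{ij}$. Let $\lambda$ be this ratio at one pair of the block. Proposition 2 and (4) give
$$\lambda=1+\tilde O(N^{-1/2}),\qquad g_{ij}/q_{ij}=\lambda\big(1+\tilde O(hN^{-1/2})\big).\tag{5}$$
For $1\le z\le\ell$, the ratio of $\mathbb P(Z_{ij}=z)$ to the $\mathrm{Poi}(\lambda\mu_{ij})$ probability of $z$ is
$$\frac{g_{ij}}{\lambda q_{ij}}\,\lambda^{1-z}e^{(\lambda-1)\mu_{ij}}.$$
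At $z=1$, where the mass is $O(\rho)$, this is $1+\tilde O(hN^{-1/2})$. For $z\ge2$, where the total mass is $O(\rho^2)$, it is $1+\tilde O(N^{-1/2})$. The Poisson mass above $\ell$ is negligible. The two masses at zero exceed $1/2$ and differ by $\tilde O(\rho hN^{-1/2})$.

Thus $H^2=\tilde O(\rho h^2/N)$ for each entry, and the sum over all entries is $\tilde O(h^2)$. At cost $\tilde O(h)$, we may take $Z$ to be Poisson with means $\lambda\mu_{ij}$. These means have rank one on each block.

*Step 4 (Exchange).* The array $Z'$ is exactly Poisson with constant mean $\bar\mu$. We have $\lambda\mu_{ij}=\bar\mu(1+\tilde O(h))$ and
$$\bar\mu\min(|I|,|J|)\ge ckh^{d-1}/\ell^2\ge\ell^5 .$$
By Proposition 4, the swapped arrays may be taken independent and Poisson, with means $(1-\eta)^3\bar\mu$ and $(1-\eta)^3\lambda\mu_{ij}$.

Then $\mathbf A^-$ has exactly the law in (b). Its retention probability in (iii) is at most $(1-\varepsilon)(1-\eta)^{-3}\le1$, by concavity of $1-e^{-t}$. For $\mathbf B^-$, use
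$$\frac{1-e^{-\lambda t}}{1-e^{-t}}=\lambda\big(1+O(t|\lambda-1|)\big)$$
together with (5). This gives
$$\mathbb P(b^-_{ij}=1)=(1-\varepsilon)p_{ij}\big(1+\tilde O(hN^{-1/2})\big).$$
Removing the last factor again costs $\tilde O(h^2)$ in $H^2$. The third copy of the target features was not used, so $X$ and $X'$ are independent of both masks.

*Step 5 (Total error).* The replacement of Proposition 2 costs $2/\ell$. Restoring the original law of $\Xi$ costs another $2/\ell$. All other errors sum to $\tilde O(h)$, so the total is at most $5/\ell\le\varepsilon$.

The Taylor coefficients needed have degree at most $\ell$ in $2r$ variables and are computed by power series arithmetic. Every step therefore takes polynomial time. ∎

## 5 Comparison with randomized experiments

Assume the conditions of Theorem 1 and $g\ge\varepsilon$. Without this lower bound, Corollary 1 holds with its outputs restricted to $\Omega$.

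**The equivalent experiment.** The *biased experiment* with propensities $\mathbf P$ reveals a mask $\mathbf A\sim\mathrm{Ber}(\mathbf P)$ and the outcomes on it.

A *decoupled experiment* $(\mathbf Q,\mathbf P)$ reveals three things:

- a design matrix $\mathbf Q$;
- a $\mathrm{Ber}(\mathbf Q)$ mask together with its outcomes;
- a $\mathrm{Ber}(\mathbf P)$ mask without outcomes.

The two masks have these laws and are independent given the latent factors, $\mathbf Y$ and $\mathbf Q$. The design may be random and may depend on the latent factors. Because it is revealed, the outcomes come from a randomized experiment with known propensities.

**Corollary 1.** *Each of the following can be done in polynomial time, with error at most $2\varepsilon$ and without knowing $g$.*

**(a)** *From the biased experiment $\mathbf P$, generate on the target a decoupled experiment $(\mathbf Q,(1-\varepsilon)\mathbf P)$ with $(1-2\varepsilon)\mathbf P\le\mathbf Q\le\mathbf P$.*

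**(b)** *From any decoupled experiment $(\mathbf Q,\mathbf P)$ with $\mathbf Q\ge\mathbf P$, generate on the target the biased experiment $(1-\varepsilon)\mathbf P$.*

*Proof.* For (a), draw $\mathbf B$ artificially and run Mask Exchange. Output $\mathbf Q=(1-\varepsilon)\hat{\mathbf P}$, the mask $\mathbf A^-$ with its outcomes, and $\mathbf B^-$. The outcomes are available because $\mathbf A^-\le\mathbf A$.

For (b), use the outcome-free mask as $\mathbf A$. Obtain $\mathbf B$ by retaining each entry of the randomized mask with probability $\hat p_{ij}/Q_{ij}$. Output $\mathbf B^-$ with its outcomes.

In both cases, each part of Theorem 1 contributes an error of $\varepsilon$. ∎

Consider any decision problem about the target with loss in $[0,1]$. A procedure for the generated experiment gives a procedure for the original one, with risk larger by at most $2\varepsilon$ and with polynomial overhead. Minimax upper bounds, minimax lower bounds and computational hardness therefore all transfer.

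In particular, if $g\ge g_0$ for a known $g_0$, further thinning in (a) gives an MCAR sample at rate $(1-2\varepsilon)\rho g_0$. For $g_0=\min g$ this rate is asymptotically the best possible, since thinning cannot raise a propensity. Any MCAR theorem then applies to that sample as it stands. Three runs with disjoint auxiliary groups have targets that together cover every entry.

**The mask as noisy covariates.** Theorem 1 extracts Gaussian measurements of the latent factors, in unknown analytic coordinates, with variance at most $\ell^K/k$. Conversely, somewhat more precise measurements contain everything the mask does.

**Proposition 5.** *Suppose $g$ is known. From independent observations $\mathcal N(u_i,\tau_0^2\mathbf I)$ and $\mathcal N(v_j,\tau_0^2\mathbf I)$ with $\tau_0^2=\ell^{-K}/k$, one can draw a $\mathrm{Ber}(\mathbf P)$ mask with negligible error.*

The two-stage strategy of [JMPS23], which first turns the mask into features and then learns from the outcomes, thus captures the full benefit of the bias, up to logarithms and the choice of coordinates.

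**Inference without an outcome model.**

**Corollary 2.** *Take $\varepsilon=1/\log n$. Suppose $g\ge\kappa$, $|y_{ij}|\le1$ and $n^{-2}\sum y_{ij}^2\ge\kappa$. Let $\bar y=n^{-2}\sum y_{ij}$. There are polynomial-time statistics $\hat y,\hat s$ such that*
$$\frac{\hat y-\bar y}{\hat s}\Rightarrow\mathcal N(0,1),\qquad\hat s^2=(1+o_P(1))\,n^{-4}\sum_{i,j}\frac{y_{ij}^2}{p_{ij}} .$$

This is the asymptotic variance of inverse weighting with the true propensities, and it has order $1/N$.

*Proof.* Make the three runs just described, and assign each pair to the first run whose target contains it. Let $\hat y=n^{-2}\sum a^-_{ij}y_{ij}/Q_{ij}$, with each term taken from its assigned run. Analyze each run separately, under the ideal law of Corollary 1(a) and conditionally on $\mathbf Y$ and $\mathbf Q$.

The second and third runs handle $O(\varepsilon n^2)$ pairs, so their errors are $O_P(\sqrt{\varepsilon/N})$. The error of the first run is a sum of independent centered terms of size $O(1/N)$, and its variance is the one displayed. Lindeberg's theorem applies. Take $\hat s^2=n^{-4}\sum a^-_{ij}y_{ij}^2/Q_{ij}^2$ from the first run. It is ratio-consistent by Chebyshev's inequality. ∎

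**Lipschitz mechanisms.** Assumption (A2) cannot be weakened to Lipschitz continuity.

**Proposition 6.** *Let $d\ge3$, let the latent factors be uniform, let $k\to\infty$, and fix $c_0\in(0,1]$. Consider any rule that uses $\mathbf A$ alone to select $\mathbf A^-\le\mathbf A$ on a fixed block with at least $n/2$ rows and columns. There are $1$-Lipschitz mechanisms $g_n$, taking values in $[1/8,7/8]$ and satisfying (A3) with $\kappa=1/8$, for which the following holds. The joint law of the latent factors and $\mathbf A^-$ is at distance $1-o(1)$ from the law under which $\mathbf A^-$ is MCAR at rate $c_0\rho$.*

## 6 Conclusion

A biased mask decides which outcomes are seen, and it also carries information about the latent factors. For identifiable analytic mechanisms these two roles can be separated with vanishing loss. The selection is equivalent to a known randomized design, and the information is that of an independent copy of the mask.

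The exponent $K$ is large, and we do not propose Mask Exchange as a practical method. Three questions remain open: the exact smoothness the reduction requires, whether it can be made lossless at constant $\rho$, and whether it extends to masks with conditionally dependent entries.

## A Proof of Proposition 1

By (A1), Chernoff's bound and a union bound over nets, the following holds w.o.p. Every group has at least $c\zeta^{d-1}m$ latent factors in every cap of radius $\zeta\in[h^2,1]$. We condition on latent factors with this property.

### A.1 Embedding

**Lemma 1.** *For suitable constants $r$ and $C_0$, the map $F_s$ is an embedding w.o.p.*

*Proof.* Only the lower Lipschitz bound needs proof. Let $\gamma(u)=m^{-1/2}(g(u,v_j))_{j\in\mathcal V_s}$.

By (A2), the function $g(u,\cdot)-g(u',\cdot)$ has supremum norm and Lipschitz constant at most $C\|u-u'\|$. By (A3), its absolute value therefore exceeds $\kappa\|u-u'\|/2$ on a cap of constant radius. Hence
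$$\|\gamma(u)-\gamma(u')\|\ge c_1\|u-u'\|.$$

Write $\mathbf A_{\mathcal U_0,\mathcal V_s}/\rho=\mathbf G+\mathbf E$ with $\mathbf G=(g_{ij})$. Lemma 4 gives $\|\mathbf E\|\le C\ell\sqrt{m/\rho}=o(m)$ w.o.p. Let $\Pi$ project onto the chosen singular vectors. By Weyl's inequality,
$$\|\mathbf G(\mathbf I-\Pi)\|\le\sigma_{r+1}(\mathbf G)+2\|\mathbf E\|\le2m/\sqrt r .$$
The vector $\gamma(u)$ is within $C\zeta$ of the average of the $\gamma(u_i)$ over those $i\in\mathcal U_0$ with $\|u_i-u\|\le\zeta$. Therefore
$$\sup_u\|(\mathbf I-\Pi)\gamma(u)\|\le C\zeta+C\zeta^{-(d-1)/2}r^{-1/2}=:\omega .$$
Along great circles the second derivative of $(\mathbf I-\Pi)\gamma$ is bounded by $C$. Taylor's formula with step $\sqrt\omega$ bounds its first derivative by $C\sqrt\omega$. Choosing $\zeta$ small and then $r$ large gives $\|\Pi\gamma(u)-\Pi\gamma(u')\|\ge c_1\|u-u'\|/2$.

For a unit vector $w$, clipping $\sqrt m\,w$ at $\pm C_0$ changes its entries by at most $1/C_0$ on average. Hence
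$$C_0\|F_s(u)-F_s(u')\|\ge\big(c_1/2-C\sqrt r/C_0\big)\|u-u'\|.$$
Take $C_0$ large. ∎

### A.2 Fitting

Fix embeddings $F,F'$. Put $\Phi(u,v)=(F(u),F'(v))$, and for $q\in\mathcal T$ put $\Delta_q=q\circ\Phi-g$.

**Lemma 2.** *(a) Some $q\in\mathcal T$ has $\|\Delta_q\|_\infty\le n^{-2}$. (b) For every $q\in\mathcal T$, the Lipschitz constant of $\Delta_q$ is at most $C\ell^4\max(\|\Delta_q\|_\infty,n^{-2})$.*

*Proof.* (a) Fix $z_0\in\mathcal S\times\mathcal S$. Let $\chi$ be the analytic chart that represents this manifold as a graph over its tangent space at $z_0$. The derivative of $\Phi\circ\chi$ at $0$ has singular values in $[c,C]$. Let $L$ be its pseudo-inverse.

The holomorphic map $\Psi(t)=L(\Phi(\chi(t))-\Phi(z_0))$ is uniformly bounded near $0$ and has derivative $\mathbf I$ there. It therefore has a holomorphic inverse on a ball of fixed radius. Thus
$$G_{z_0}(w)=g\big(\chi(\Psi^{-1}(L(w-\Phi(z_0))))\big)$$
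is holomorphic and bounded on a complex ball of fixed radius $2c_2<1$ about $\Phi(z_0)$, and is real at real points. If $c_2$ is small, the lower Lipschitz bound ensures that $G_{z_0}(\Phi(z))=g(z)$ whenever $\Phi(z)$ lies in this ball.

Take a fixed periodic partition of unity on $\mathbb R^{2r}$, of Gevrey class 2, with supports of diameter at most $c_2$. Multiply each piece whose support contains some $\Phi(z_0)$ by $G_{z_0}$, and sum the products. The resulting function $G$ is supported in $(-\pi,\pi)^{2r}$ and satisfies
$$G\circ\Phi=g,\qquad|\partial^\alpha G|\le C^{|\alpha|+1}(|\alpha|!)^2 .$$
Integration by parts bounds its Fourier coefficients by $Ce^{-c\sqrt{\|\xi\|}}$. Truncate its Fourier series at $\|\xi\|\le\ell^3$.

(b) Let $E=\max(\|\Delta_q\|_\infty,n^{-2})$. Restrict $\Delta_q$ to a unit-speed great circle in one argument. The restriction is holomorphic on the strip $|\Im t|\le R=c\ell^{-3}$. There $\|\Im\Phi\|\le\ell^{-3}$, so the restriction is bounded by $C\ell\le n$.

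The three-lines theorem bounds it by $E\,n^{3|\Im t|/R}$, which is at most $e^3E$ for $|\Im t|\le R/\log n$. Cauchy's estimate then bounds its derivative on the real line by $C\ell^4E$. ∎

**Lemma 3.** *Consider a fit on a block not yet read, with clusters at scale $\ell^{-5}$ satisfying the size and diameter bounds of Proposition 1. Suppose each $M_I(\xi_1)$ is within $\theta\le1$ of the average of $e^{\mathrm i\xi_1\cdot F(u_i)}$ over $I$, and likewise for $M'_J$. Then w.o.p. the fit $q$ is such that $\Delta_q$ has supremum norm and Lipschitz constant $\tilde O(\theta+N^{-1/2})$.*

*Proof.* By Bernstein's inequality, the average of $a_{ij}/\rho-g_{ij}$ over each $I\times J$ is $\tilde O(N^{-1/2})$. Since $\sum|c_\xi|\le\ell$, the objective in (2) differs from $\max_{I,J}|\operatorname{avg}_{I\times J}\Delta_q|$ by $\tilde O(\theta+N^{-1/2})$, uniformly over $\mathcal T$. By Lemma 2(a), all these averages are $\tilde O(\theta+N^{-1/2})$ for the fit.

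Every point of $\mathcal S\times\mathcal S$ lies within $C\ell^{-5}$ of all the pairs in some $I\times J$. With $E$ as above, Lemma 2(b) gives
$$E\le\tilde O(\theta+N^{-1/2})+CE/\ell .$$
Absorb the last term and apply Lemma 2(b) once more. ∎

### A.3 Proof of Proposition 1

Lemma 1 gives the embeddings. Bernstein's inequality gives $\check x_i=F_1(u_i)+\tilde O(k^{-1/2})$, and this error is $o(h)$.

All members of a cluster are within $\zeta$ of its center, so its latent diameter is at most $C\zeta$. A cluster contains every member of its group at distance less than $\zeta/2$ from the center. It therefore contains all members whose latent factors lie in a cap of radius $c\zeta$, which gives the size bound.

Lemma 3 now applies to $q_1$ with $\theta=\tilde O(k^{-1/2})$. Since $q_1$ is $\ell^4$-Lipschitz, the bound on $\hat g_{ij}$ follows. ∎

## B Proof of Proposition 2

Work on the event of Proposition 1. Given $\mathcal F$, the vectors $S_{it}$ and $S'_{jt}$ are all independent, and
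$$\delta\,\mathbb E[S_{it}\mid\mathcal F]-(x_i-\hat x_i)=\frac1m\sum_{j\in\mathcal V_2}\big(T\mathbf 1\{t(j)=t\}-1\big)\psi_j(g_{ij}-\hat g_{ij}).$$
The labels are independent of the other quantities on the right. By Hoeffding's inequality over the labels, the right side is $\tilde O(m^{-1/2}k^{-1/2})=\tilde O(N^{-1/2})$ w.o.p.

Both $x_i-\hat x_i$ and, by Bernstein's inequality, $\delta S_{it}$ are $\tilde O(k^{-1/2})$ w.o.p. Neither depends on $\delta$. Choose $\delta=\ell^Ck^{-1/2}$ to dominate both. This proves part 1.

Condition each $S_{it}$ on lying in $[-1,1]^r$. This preserves independence. It changes the laws and the means negligibly, because the variables are polynomially bounded.

Each coordinate $\varphi$ of $\phi_i$ is a monomial of degree at most $\ell$. Multiplying the corresponding coordinates of distinct vectors $S_{it}$ gives an estimate $\hat\varphi\in[-1,1]$ with bias $\tilde O(N^{-1/2}/\delta)=\tilde O(n^{-1/2})$. Since $T=D\ell^4$, disjoint sets of vectors supply $\ell^3$ such estimates for every coordinate.

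Apply Lemma 6 with proposal $\mathcal N(0,1)$, exponent $\alpha(z)=z\varphi/\sigma$, estimates $z\hat\varphi/\sigma$ and good set $\{|z|\le\ell\}$. Its target is $\mathcal N(\varphi/\sigma,1)$, and its hypotheses hold once $\sigma$ is a large enough power of $\ell$. Multiplying the output by $\sigma$ defines the coordinate of $\tilde\phi_i$.

Over all users, items and coordinates, the total $H^2$ is at most $2nD\cdot\tilde O(1/n)/\sigma^2$ plus a negligible term. The exponent hidden here does not depend on $\sigma$. Taking $\sigma$ to be a sufficiently large power of $\ell$ proves part 2.

After the replacement, $X_i\sim\mathcal N(x_i,\tau^2\mathbf I)$ with $\tau=\tilde O(k^{-1/2})$. So $M_I(\xi_1)$ is unbiased for the average of $e^{\mathrm i\xi_1\cdot x_i}$ over $I$. As a function of the underlying standard Gaussians, it has Lipschitz constant at most $C\ell^3\tau/\sqrt{|I|}=\tilde O(N^{-1/2})$. By Gaussian concentration, Lemma 3 applies with $\theta=\tilde O(N^{-1/2})$. This proves part 3. ∎

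## C Proof of Proposition 3

*Bilinear exponents.* The function $\log(\nu_{ij}(z;w)/\hat\nu_{ij}(z))$ vanishes at the center of the polydisc and is bounded by $2\omega_{ij}(z)$. Expand it in the variables $(w-(\hat x_i,\hat x'_j))/\delta$. By Cauchy's estimate, its coefficients of degree $t$ are at most $2\omega_{ij}(z)(\delta/h)^t$.

Since $\delta/h\le1/\ell$, the terms of degree above $\ell$ are negligible at $(x_i,x'_j)$. It therefore suffices to sample from the laws proportional to
$$\hat\nu_{ij}(z)\exp\big(\phi_i^\top C_{ij}(z)\phi'_j\big),$$
where the matrices $C_{ij}(z)$ are known and $\|C_{ij}(z)\|\le2D\,\omega_{ij}(z)\,\delta/h$.

By (3) and $k\delta^2=\tilde O(1)$, there is $\gamma=\tilde O(h)$ with two properties. First, $\|C_{ij}(z)\|\le\gamma$ always. Second, the sum of $\mathbb E_{\hat\nu_{ij}}\|C_{ij}\|^2$ over the edges at any vertex is at most $\gamma^2$.

*Proposals.* We apply Lemma 6 to each whole row, running all rows in parallel. In one round, draw $z_{ij}\sim\hat\nu_{ij}$ independently. Let $\mathbf L$ be the block matrix with blocks $C_{ij}(z_{ij})-\mathbb E_{\hat\nu_{ij}}C_{ij}$ on $\mathcal E$ and zero elsewhere. Let $\phi'$ stack the vectors $\phi'_j$.

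The exponent for row $i$ is $\alpha_i=\phi_i^\top(\mathbf L\phi')_i$, which depends only on that row's proposal. It is a sum of independent centered terms, each at most $2D\gamma$ in size, and its variance is at most $D^2\gamma^2$. Hence $\mathbb Ee^{\alpha_i}\ge1$ and $\mathbb Ee^{2\alpha_i}\le2$, which gives the second-moment condition of Lemma 6.

By Lemma 4, w.o.p.
$$\|\mathbf L\|\le\ell^2\gamma,\qquad\|(\mathbf L\phi')_i\|\le\sqrt D\,\ell^2\gamma .$$
The second inequality defines the good set for row $i$.

*Independent estimates of the exponents.* Split the features into $\ell^3$ copies, each of variance $\sigma_1^2=\tilde O(1)$, and allot $\ell$ copies to each round. Put $s=\sigma_1\ell^2\gamma=\tilde O(h)$. From a copy $(\tilde\phi,\tilde\phi')$ form
$$G=\mathbf L\tilde\phi'+\mathcal N\big(0,\ s^2\mathbf I-\sigma_1^2\mathbf L\mathbf L^\top\big).$$
This is possible when $\|\mathbf L\|\le\ell^2\gamma$, and then $G\sim\mathcal N(\mathbf L\phi',s^2\mathbf I)$ given $\mathbf L$.

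At negligible cost, we may analyze the idealized procedure in which $G$ has this law for every $\mathbf L$. In that procedure the rows are independent, even though they share the item features.

Estimate $\alpha_i$ by $\tilde\phi_i^\top G_i$. Condition every noise coordinate of $\tilde\phi_i$ and $G_i$ to lie within $\ell$ standard deviations of zero. This has negligible cost and preserves independence. By symmetry, the estimate remains exactly unbiased. On the good set its size is $\tilde O(h)\le1/4$. Lemma 6 with $\beta=0$ finishes the proof. ∎

## D Proof of Proposition 4

Describe a rank-one mean matrix by a triple $(s,a,b)$, where $s$ is its total mass and $a,b$ are probability vectors on the rows and columns. The array has independent row counts $\mathrm{Poi}(sa_i)$. Its points, listed in random order within each row, have i.i.d. column labels with law $b$. Realize these labels as initial segments of infinite i.i.d. sequences that are independent of the counts.

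Suppose a row swap never asks for more points than are present. Then the first output is a function of the labels of $Z$ and the thinned counts of $Z'$. The second output is a function of the labels of $Z'$ and the thinned counts of $Z$. Defined through the infinite sequences, these two arrays are independent and Poisson. The same argument applies to the other two partitions. Omitting one factor $1-\eta$ per swap, the triples evolve as follows.

| | $Z$ | $Z'$ |
|---|---|---|
| Start | $(s,a,b)$ | $(s',a',b')$ |
| After rows | $(s',a',b)$ | $(s,a,b')$ |
| After columns | $(s,a',b')$ | $(s',a,b)$ |
| After the whole block | $(s',a',b')$ | $(s,a,b)$ |

The ratios $s/s'$, $a_i/a'_i$ and $b_j/b'_j$ are $1+O(\eta^2)$. So at every stage, each available count is Poisson with mean at least $\ell^5/2$. The requested count is Poisson with a mean that is at most $1-\eta/2$ times as large. The request exceeds the supply with probability at most $2e^{-c\ell^3}$. A union bound completes the proof. ∎

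## E Proofs of Propositions 5 and 6

**Proof of Proposition 5.** Draw a graph with independent $\mathrm{Ber}(2\rho)$ edges. W.o.p. its degrees are at most $\lceil4k\rceil$. Split each observation into that many copies, each of variance $s^2\le5\ell^{-K}$.

For an edge $(i,j)$, take fresh copies at both ends and add independent imaginary Gaussian noise of the same variance. This gives
$$w=(u_i,v_j)+s(G+\mathrm iG'),$$
with $G,G'$ independent standard Gaussian vectors.

At negligible cost, condition on $\|G+\mathrm iG'\|\le\ell$. The noise remains invariant under multiplication by $e^{\mathrm i\vartheta}$. The mean value property therefore gives $\mathbb Eg(w)=g_{ij}$. Also $|g(w)-g_{ij}|\le C\ell s\le\varepsilon$, so $\Re g(w)/2\in[0,1]$. Keep the edge with that probability. The retained edges are independent, with probabilities $\rho g_{ij}$. ∎

**Proof of Proposition 6.** Let $\zeta=n^{-1/(d-1)}$, and choose a number of order $n$ of disjoint caps of radius $\zeta$. Let $\chi_a:\mathcal S\to[0,1]$ be $2/\zeta$-Lipschitz, equal to $1$ on the concentric cap of half the radius, and zero outside cap $a$. With independent uniform signs $s_{ab}$ and $\theta=\zeta/100$, put
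$$g(u,v)=\frac{2+u^\top v}4+\theta\sum_{a,b}s_{ab}\chi_a(u)\chi_b(v).$$
Every such $g$ has the stated properties.

Call a user *isolated* if it lies in one of the half-radius caps and no other user lies in the corresponding full cap. Define isolated items in the same way. Each user or item is isolated with probability at least $c$. By the bounded differences inequality, the block has at least $cn$ isolated users and $cn$ isolated items with probability $1-o(1)$.

The sign attached to an isolated pair affects only that entry. Given the latent factors and $\mathbf A$, the signs of the isolated pairs with $a_{ij}=1$ are independent and have mean at least $\theta$.

Let $M$ count the isolated pairs in $\mathbf A^-$, and let $W$ be the sum of their signs. For a small constant $c'>0$ depending on $c_0$, consider the event
$$\{M\ge c'N,\ W\le\theta M/2\}.$$
Since $d\ge3$, we have $\theta^2N\ge ck\to\infty$. By Chebyshev's inequality, the event has probability $o(1)$ under the selection rule and $1-o(1)$ under MCAR sampling. This gap is an average over the signs, so some fixed choice of signs attains it. ∎

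## F Helper Lemmas

**Lemma 4** (Matrix Bernstein [T12, Theorem 1.6]). *Let $\mathbf M_t$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf M_t\|\le R$. Suppose that $\|\sum\mathbb E\mathbf M_t\mathbf M_t^\top\|$ and $\|\sum\mathbb E\mathbf M_t^\top\mathbf M_t\|$ are at most $v$. Then*
$$\mathbb P\Big(\Big\|\sum\mathbf M_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

**Lemma 5** (Gaussian splitting). *One draw from $\mathcal N(\varphi,\sigma^2)$ yields $T$ independent draws from $\mathcal N(\varphi,T\sigma^2)$, without knowledge of $\varphi$.*

*Proof.* Add $\sqrt T\sigma(G_t-\bar G)$ to the draw, where $G_1,\dots,G_T$ are independent standard Gaussians with average $\bar G$. The results are jointly Gaussian with covariance $T\sigma^2\mathbf I$. ∎

**Lemma 6** (Rejection from estimates). *Let $\nu\propto e^\alpha\hat\nu$, with $\int(d\nu/d\hat\nu)^2d\hat\nu\le2$. Suppose that, given a proposal $z\sim\hat\nu$, we can draw independent estimates $\hat\alpha_1,\dots,\hat\alpha_\ell$. Assume that*
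$$|\hat\alpha_t|\le1/4,\qquad|\mathbb E\hat\alpha_t-\alpha(z)|\le\beta\le1/4$$
*for all $z$ in a good set whose complement is $\hat\nu$-negligible. Accept $z$ with probability $W/2$, clipped to $[0,1]$, where*
$$W=\sum_{l=0}^\ell\frac{\hat\alpha_1\cdots\hat\alpha_l}{l!}.$$
*Run $\ell^2$ independent rounds and output the first accepted proposal. Then $H^2$ between the output law and $\nu$ is at most $C\beta^2$ plus a negligible term.*

*Proof.* On the good set, $|W-1|\le e^{1/4}-1<1/3$ and $|\alpha(z)|\le1/2$. By independence,
$$\mathbb EW=e^{\alpha(z)}\big(1+O(\beta+1/\ell!)\big).$$
Each round accepts with probability at least $1/4$, so the probability that all rounds reject is negligible.

By Cauchy–Schwarz, the bad set is also $\nu$-negligible. Given that a round accepts, the law of its proposal therefore gives negligible mass to the bad set. On the good set its density with respect to $\nu$ is $1+O(\beta)$, up to a negligible term. This proves the bound for a given accepting round. Convexity of $H^2$ extends it to the mixture over rounds. ∎
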